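# A Short Proof of Global Convergence for Double Core Tensor Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained convergence proof for the linearized ADMM that Tarzanagh and Michailidis (2022) proposed for double core tensor (DCOT) factorization. Beyond the usual descent estimate, it has two ingredients. First, the augmented Lagrangian lies above a paraboloid that touches it at the current iterate. This one inequality replaces all subdifferential calculus. Second, the Kurdyka–Łojasiewicz inequality makes certain balls around the iterates nested, so the iterates converge. The global convergence theorem needs one correction: it is false as printed, because the iterates can tend to infinity, as we show by an example. We prove its conclusion for every run that does not tend to infinity, which is exactly when that conclusion can hold.

**Keywords:** Double core tensor factorization, linearized ADMM, Kurdyka–Łojasiewicz property, nested balls

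## 1. Introduction

Regularized tensor factorizations lead to optimization problems with a smooth loss, nonsmooth penalties and a multilinear constraint. The alternating direction method of multipliers (ADMM) suits such problems because it treats these parts separately. The DCOT model of Tarzanagh and Michailidis (2022) is one example. It describes heterogeneous data by a Tucker decomposition whose core is the sum of a common part and a subject-specific part, and it is fitted by a linearized multi-block ADMM.

The main theorem of that paper is the Global Convergence theorem in its Section 3.1. It states that, if the augmented Lagrangian is a Kurdyka–Łojasiewicz (KL) function, then the iterates converge from any starting point to a stationary point. The proof bounds the Lagrangian from below, studies the set of limit points, and refers to Bolte et al. (2014) for the final argument. Along the way, it infers that the iterates are bounded from a bound on their increments. This inference is invalid, and the printed statement can fail. We therefore prove the strongest version that is true.

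The *main contributions* are the following:

I. A complete proof that the iterates converge to a stationary point, along a path of finite length, unless they tend to infinity (Theorem 2). The assumptions on the loss and the penalties, the KL hypothesis and the threshold $\gamma>2L_F$ are those of the original paper. The proof consists of two short lemmas and a nesting argument, and it invokes no convergence theorem.

II. An instance that satisfies all the original hypotheses and has no stationary point (Proposition 4). The exception in Theorem 2 therefore cannot be removed. It never occurs when the penalties are coercive (Corollary 3).

The statistical consistency results of the original paper are independent of its convergence theorem and are not considered here.

### 1.1 Related Literature

The closest work on ADMM concerns nonlinear constraints. Gao et al. (2020) treat multiaffine constraints under a coercivity assumption. Hien and Papadimitriou (2022) allow linearized block updates, and obtain convergence of bounded sequences when an auxiliary Lyapunov function is KL. Liu et al. (2026) also use bounded iterates and a Lyapunov function. For linear coupling and a level-bounded objective, Lin et al. (2026) need the KL property at only one cluster point. Our descent estimate, Lemma 7, is standard. It rests on the fact that the multiplier is, up to sign, the gradient of the loss (Li and Pong, 2015; Hong et al., 2016).

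The shortest earlier route that we know goes through the abstract theory of KL descent methods. One verifies sufficient decrease, a subgradient bound and convergence of function values, each by its own argument. One then applies a general theorem, which has two standard proofs. That of Attouch et al. (2013) is an induction that tracks both the location of the iterates and their accumulated length. That of Bolte et al. (2014, 2018) first makes the KL inequality uniform over the set of limit points. Table 1 shows what replaces these steps.

| Task | Earlier route | Present proof |
|---|---|---|
| Subgradient bound | Optimality conditions and subdifferential calculus | Inequality (10) |
| Convergence of values | A separate limit superior argument for the penalties | The limit of (10) |
| Stationarity | Closedness of the limiting subdifferential | The same limit |
| Convergence of iterates | Induction on partial sums, or uniform KL inequality; then the Cauchy criterion | The inclusion $B_{k+1}\subset B_k$ |

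*Table 1: The steps that follow the descent estimate.*

Several ideas in the proof come from this literature. The inequality between consecutive step lengths behind (12) is due to Attouch and Bolte (2009) and Attouch et al. (2013). Our nested balls are a compressed form of their trapping argument, with a radius that acts like the potential in the fixed point theorem of Caristi (1976). Supporting paraboloids are the proximal subgradients of variational analysis (Rockafellar and Wets, 1998). The alternative between convergence and escape to infinity appears for other methods in Absil et al. (2005) and Bolte and Pauwels (2016). Lewis and Tian (2023) avoid subgradients in a different way, by using metric slopes. Our contribution is the shorter argument assembled from these ideas, together with the correction of the statement.

Section 2 recalls the model. Section 3 gives the algorithm and states the results, and Section 4 concludes. Appendices A and B contain the entire proof of the theorem. Appendix C proves the two supplementary results.

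**Notation.** All spaces are finite-dimensional. Arrays carry the Frobenius norm, and tuples carry the Euclidean product norm. The closed ball with center $T$ and radius $r\ge0$ is $B(T,r)$. For a sequence $(w_k)$ we write $\Delta w_k=w_k-w_{k-1}$. If $\nabla f$ is $M$-Lipschitz on a convex set containing $u$ and $v$, then

$$
|f(v)-f(u)-\langle\nabla f(u),v-u\rangle|\le \tfrac M2\|v-u\|^2. \tag{1}
$$

## 2. The Penalized DCOT Problem

Collect the factor matrices and the two cores into blocks $x=(x^1,\dots,x^p)$, in the order $U^{(1)},\dots,U^{(N)},G,H$, and put

$$
\Phi(x)=(G+H)\times_1U^{(1)}\cdots\times_NU^{(N)}.
$$

The model requires certain slices of $H$ to be equal. We take one representative of each group of tied slices as the variable, so that $H$ is a linear function of the representatives. They form one block if they are updated together, and several blocks if they are updated in turn. We use only that $\Phi$ is a polynomial map which is affine in each block.

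After absorbing the tuning parameters into the penalties, the problem is to minimize

$$
\Psi(x)=F(\Phi(x))+J(x),\qquad J(x)=\sum_{i=1}^pJ_i(x^i),
$$

where $F$ is the loss. The standing assumption is that of Tarzanagh and Michailidis (2022).

**Assumption 1.** Each $J_i$ takes values in $(-\infty,\infty]$ and is proper, lower semicontinuous and bounded below. The loss $F$ is differentiable and bounded below, and $\nabla F$ has Lipschitz constant $L_F$.

## 3. The Linearized ADMM Method

Introduce the constraint $\Phi(x)=Z$ with multiplier $Y$, and write $T=(x,Z,Y)$. The augmented Lagrangian is

$$
\mathcal L(T)=J(x)+S(T),\qquad
S(T)=F(Z)-\langle Y,\Phi(x)-Z\rangle+\tfrac\gamma2\|\Phi(x)-Z\|^2. \tag{2}
$$

Since $S$ is the sum of $F$ and a polynomial, $\nabla S$ is Lipschitz on bounded sets. For $0\le i\le p$, denote the state after $i$ block updates in iteration $k$ by

$$
T_{k,i}=(x_k^1,\dots,x_k^i,\,x_{k-1}^{i+1},\dots,x_{k-1}^p,\,Z_{k-1},Y_{k-1}).
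$$

**Algorithm 1** (Tarzanagh and Michailidis, 2022). Choose any $T_0$. For $k=1,2,\dots$:

- For $i=1,\dots,p$, set $v_k^i=\nabla_{x^i}S(T_{k,i-1})$ and choose
$$
x_k^i\in\operatorname*{argmin}_u\Big\{J_i(u)+\langle v_k^i,u\rangle+\tfrac{\varrho_k^i}{2}\|u-x_{k-1}^i\|^2\Big\}. \tag{3}
$$
- Set
$$
Z_k=\operatorname*{argmin}_Z S(x_k,Z,Y_{k-1}),\qquad Y_k=Y_{k-1}-\gamma\big(\Phi(x_k)-Z_k\big). \tag{4}
$$

The function linearized in the original paper differs from $S$ by terms independent of $x$, so the updates are the same.

As a function of $x^i$ alone, $S$ is quadratic. Its gradient has Lipschitz constant $L^i(T)=\gamma\|D_i\Phi(x)\|_{\rm op}^2$, where $D_i$ is the derivative in block $i$. The function $L^i$ is continuous. Put $L_k^i=L^i(T_{k,i-1})$.

**Assumption 2.** We have $\gamma>2L_F$, and there are $\varepsilon,\kappa>0$ such that

$$
L_k^i+\varepsilon\le\varrho_k^i\le\kappa(1+L_k^i)\qquad\text{for all } i,k. \tag{5}
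$$

This includes the parameter choice of the original paper. Its algorithm requires $\gamma>2L_F$. Its Appendix B takes constants $\varrho^i>\bar L^i$, where $\bar L^i$ is a Lipschitz constant for block $i$ valid at all iterations. Then (5) holds with $\varepsilon=\min_i(\varrho^i-\bar L^i)$ and $\kappa=\max_i\varrho^i$. Assumption 2 also permits $\varrho_k^i=L_k^i+\varepsilon$, a choice that is always available.

Under Assumptions 1 and 2 the algorithm is well defined. The objective in (3) is proper, lower semicontinuous and coercive, and the objective in (4) is strongly convex. Moreover, $\mathcal L(T_k)$ is finite for $k\ge1$.

### 3.1 Global Convergence

Let $\mathcal L(T)$ be finite. A vector $\xi$ is a *regular subgradient* at $T$ if

$$
\mathcal L(T')\ge\mathcal L(T)+\langle\xi,T'-T\rangle+o(\|T'-T\|)\qquad\text{as }T'\to T.
$$

The *limiting subdifferential* $\partial\mathcal L(T)$ consists of all limits of regular subgradients at points $T'\to T$ with $\mathcal L(T')\to\mathcal L(T)$. In particular, it contains the regular subgradients at $T$, and this is the only property that the convergence proof uses. The point $T$ is *stationary* if $0\in\partial\mathcal L(T)$.

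**Definition 1 (KL Function).** We call $\mathcal L$ a KL function if, for every $T_*$ with $\partial\mathcal L(T_*)\ne\emptyset$, there are an open ball $V$ centered at $T_*$, a number $\eta>0$ and a continuous concave function $\varphi:[0,\eta)\to[0,\infty)$ with the following properties. We have $\varphi(0)=0$, the function $\varphi$ is $C^1$ with $\varphi'>0$ on $(0,\eta)$, and

$$
\varphi'\big(\mathcal L(T)-\mathcal L(T_*)\big)\operatorname{dist}\big(0,\partial\mathcal L(T)\big)\ge1 \tag{6}
$$

whenever $T\in V$ and $0<\mathcal L(T)-\mathcal L(T_*)<\eta$.

**Theorem 2 (Global Convergence).** *Let Assumptions 1 and 2 hold, and let $\mathcal L$ be a KL function. Run Algorithm 1 from any starting point. Unless $\|T_k\|\to\infty$, the sequence $(T_k)$ converges to a stationary point of $\mathcal L$, and $\sum_k\|\Delta T_k\|<\infty$.*

The exception can be ruled out by looking at the factors and cores alone.

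**Corollary 3.** *In Theorem 2, the sequence $(T_k)$ converges if and only if $(x_k)$ has a bounded subsequence. If $\Psi$ has bounded sublevel sets, in particular if every $J_i$ is coercive, then $(T_k)$ converges to a stationary point from every starting point.*

This covers, for example, the image completion model of the original paper, which has squared Frobenius penalties on the cores and trace norm penalties on the factors. The next result shows that the exception does occur under the original hypotheses.

**Proposition 4.** *There is a DCOT problem satisfying Assumption 1 whose augmented Lagrangian is a KL function without stationary points. For every starting point there are constant parameters $\varrho^i>\sup_kL_k^i$ such that Assumption 2 holds and $\|T_k\|\to\infty$.*

**Remark 5.** The limit $T_*=(x_*,Z_*,Y_*)$ in Theorem 2 also gives a stationary point of $\Psi$. Indeed, (8) below yields $Z_*=\Phi(x_*)$. Since $\Psi(x)=\mathcal L(x,\Phi(x),Y_*)$, inequality (11) then gives $\Psi(x)\ge\Psi(x_*)-O(\|x-x_*\|^2)$ near $x_*$.

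**Remark 6.** The original paper imposes the lower bound on $\varrho^i$ in its appendix and does not repeat it in the theorem. Some such bound is necessary. Let all arrays be scalars, fix $U^{(n)}=1$ and $H=0$ by indicator penalties, and leave $G$ unpenalized. With $F(Z)=Z^2/2$, $\gamma=4$ and all $\varrho^i=1$, the algorithm alternates between $(G,Z,Y)=(3,2,-2)$ and $(-3,-2,2)$.

## 4. Conclusion

Under the KL hypothesis, the linearized ADMM for DCOT either converges to a stationary point or tends to infinity. Both cases occur, and coercive penalties exclude the second. The proof needs only a descent estimate, a supporting paraboloid at each iterate, and a nested sequence of balls.

## Appendix A. The Updates in Algorithm 1

We first rewrite the updates for $k\ge1$. Compare the objective in (3) at $u$ and at $x_k^i$, and expand the square around $x_k^i$. This gives

$$
J_i(u)\ge J_i(x_k^i)-\langle v_k^i+\varrho_k^i\Delta x_k^i,\;u-x_k^i\rangle-\tfrac{\varrho_k^i}{2}\|u-x_k^i\|^2\qquad\text{for all }u. \tag{7}
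$$

The gradient $\nabla_ZS=\nabla F(Z)+Y-\gamma(\Phi(x)-Z)$ vanishes at $(x_k,Z_k,Y_{k-1})$. Hence (4) gives

$$
\Phi(x_k)-Z_k=-\Delta Y_k/\gamma,\qquad Y_k=-\nabla F(Z_k). \tag{8}
$$

## Appendix B. Convergence Analysis

Assumptions 1 and 2 are in force, and $d_k=\|\Delta T_k\|$. The first lemma is the descent estimate.

**Lemma 7.** *There is $a>0$ such that*

$$
\mathcal L(T_k)+a\,d_k^2\le\mathcal L(T_{k-1})\qquad\text{for all }k\ge2. \tag{9}
$$

**Proof.** Inequality (7) with $u=x_{k-1}^i$, and inequality (1) in block $i$, give

$$
\begin{aligned}
J_i(x_k^i)-J_i(x_{k-1}^i)&\le-\langle v_k^i,\Delta x_k^i\rangle-\tfrac{\varrho_k^i}2\|\Delta x_k^i\|^2,\\
S(T_{k,i})-S(T_{k,i-1})&\le\langle v_k^i,\Delta x_k^i\rangle+\tfrac{L_k^i}2\|\Delta x_k^i\|^2.
\end{aligned}
$$

By (5), the $p$ block updates together lower $\mathcal L$ by at least $\frac\varepsilon2\|\Delta x_k\|^2$.

By (8), the update of $(Z,Y)$ changes the residual $\Phi(x_k)-Z$ from $\Delta Z_k-\Delta Y_k/\gamma$ to $-\Delta Y_k/\gamma$. Substituting these residuals and $Y_k=-\nabla F(Z_k)$ in (2), we get

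$$
\mathcal L(T_k)-\mathcal L(T_{k,p})=\big[F(Z_k)-F(Z_{k-1})-\langle\nabla F(Z_k),\Delta Z_k\rangle\big]+\tfrac1\gamma\|\Delta Y_k\|^2-\tfrac\gamma2\|\Delta Z_k\|^2.
$$

The bracket is at most $\frac{L_F}2\|\Delta Z_k\|^2$ by (1). So is the next term, because $\gamma>2L_F$ and (8) gives $\|\Delta Y_k\|\le L_F\|\Delta Z_k\|$ for $k\ge2$. This update therefore lowers $\mathcal L$ by at least $\frac{\gamma-2L_F}2\|\Delta Z_k\|^2$. Since $d_k^2\le\|\Delta x_k\|^2+(1+L_F^2)\|\Delta Z_k\|^2$, we may take $a=\frac12\min\{\varepsilon,(\gamma-2L_F)/(1+L_F^2)\}$. ∎

The second lemma places a paraboloid below $\mathcal L$. Its slope at the iterate is small, and its curvature does not depend on $k$.

**Lemma 8.** *For every open ball $V$ there is $b>0$ with the following property. If $k\ge1$ and $B(T_k,d_k)\subset V$, then some $\xi_k$ with $\|\xi_k\|\le b\,d_k$ satisfies*

$$
\mathcal L(T)\ge\mathcal L(T_k)+\langle\xi_k,T-T_k\rangle-b\|T-T_k\|^2\qquad\text{for all }T\in V. \tag{10}
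$$

*In particular, $\xi_k\in\partial\mathcal L(T_k)$.*

**Proof.** Choose $M$ so that, on $V$, the gradient $\nabla S$ is $M$-Lipschitz and $\kappa(1+L^i)\le M$ for all $i$. Each $T_{k,i}$ lies within distance $d_k$ of $T_k$, and hence in $V$. Thus $\varrho_k^i\le M$.

Sum (7) over $i$ with $u=x^i$, and add the inequality

$$
S(T)\ge S(T_k)+\langle\nabla S(T_k),T-T_k\rangle-\tfrac M2\|T-T_k\|^2,
$$

which follows from (1). The result is (10) for any $b\ge M$, where $\xi_k$ has the components

$$
\nabla_{x^i}S(T_k)-\nabla_{x^i}S(T_{k,i-1})-\varrho_k^i\Delta x_k^i\quad(1\le i\le p),\qquad \nabla_ZS(T_k),\qquad\nabla_YS(T_k).
$$

Each of the first $p$ components has norm at most $2Md_k$. By (8), the last two equal $\Delta Y_k$ and $\Delta Y_k/\gamma$. So $b=2pM+1+1/\gamma$ suffices. ∎

### Proof of Theorem 2

Suppose that $\|T_k\|\not\to\infty$. Then some subsequence $(T_{k_j})$ converges to a point $T_*$.

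*The point $T_*$ is stationary.* By (9), the values $\mathcal L(T_k)$, $k\ge1$, decrease to a limit $\ell$. Lower semicontinuity gives $\ell\ge\mathcal L(T_*)>-\infty$, so (9) also gives $d_k\to0$. Apply Lemma 8 to any open ball centered at $T_*$, and let $k=k_j\to\infty$ in (10). On that ball we obtain

$$
\mathcal L(T)\ge\ell-b\|T-T_*\|^2. \tag{11}
$$

Taking $T=T_*$ shows that $\mathcal L(T_*)=\ell$. Then (11) shows that $0\in\partial\mathcal L(T_*)$.

*The whole sequence converges.* Take $V,\eta,\varphi$ from Definition 1 at $T_*$, and let $b$ be the constant of Lemma 8 for this $V$. Put $e_k=\mathcal L(T_k)-\ell$, and consider only indices $k\ge1$ so large that $e_k<\eta$. Define

$$
r_k=d_k+\tfrac ba\,\varphi(e_k),\qquad B_k=B(T_k,r_k).
$$

We claim that

$$
B_k\subset V\quad\Longrightarrow\quad d_{k+1}+r_{k+1}\le r_k\quad\Longrightarrow\quad B_{k+1}\subset B_k. \tag{12}
$$

The second implication is the triangle inequality. For the first, let $\delta=\frac ba\big(\varphi(e_k)-\varphi(e_{k+1})\big)\ge0$. Suppose that $e_k>0$. Since $B(T_k,d_k)\subset B_k\subset V$, Lemma 8 and (6) give $b\,d_k\,\varphi'(e_k)\ge1$. By the concavity of $\varphi$ and (9),

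$$
d_k\,\delta\;\ge\;\tfrac ba\,d_k\,\varphi'(e_k)\,(e_k-e_{k+1})\;\ge\;\tfrac1a(e_k-e_{k+1})\;\ge\;d_{k+1}^2.
$$

If $e_k=0$, then $d_{k+1}=0$ by (9), so $d_k\delta\ge d_{k+1}^2$ holds again. In both cases $2d_{k+1}\le2\sqrt{d_k\delta}\le d_k+\delta$. This is the inequality $d_{k+1}+r_{k+1}\le r_k$, and (12) is proved.

Since $r_k\to0$ and $T_{k_j}\to T_*$, some ball $B_m$ lies in $V$. By (12),

$$
V\supset B_m\supset B_{m+1}\supset\cdots.
$$

For $k\ge m$, the closed ball $B_k$ contains all later iterates, so it contains $T_*$. Hence $\|T_k-T_*\|\le r_k\to0$. Finally, summing $d_{k+1}\le r_k-r_{k+1}$ gives $\sum_{k>m}d_k\le r_m$. ∎

## Appendix C. Boundedness of the Iterates

### Proof of Corollary 3

Let $k\ge1$. By (1) and (8),

$$
F(\Phi(x_k))\le F(Z_k)-\langle Y_k,\Phi(x_k)-Z_k\rangle+\tfrac{L_F}2\|\Phi(x_k)-Z_k\|^2.
$$

Together with (9), this gives

$$
\Psi(x_k)+\tfrac{\gamma-L_F}2\|\Phi(x_k)-Z_k\|^2\le\mathcal L(T_k)\le\mathcal L(T_1). \tag{13}
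$$

Since $\Psi$ is bounded below, the residuals $\Phi(x_k)-Z_k$ are bounded. If $x_k$ is bounded along a subsequence, then so are $Z_k$ and $Y_k=-\nabla F(Z_k)$, and Theorem 2 gives convergence. The converse is immediate. The last assertion follows because (13) keeps $x_k$ in a sublevel set of $\Psi$. ∎

### Proof of Proposition 4

Let all dimensions and ranks equal one, so that $\Phi=(G+H)U^{(1)}\cdots U^{(N)}$ is a scalar. Take the Gaussian loss $F(Z)=Z^2$ and $\gamma=10$. Penalize each $U^{(n)}$ by the indicator function of $\{1\}$, penalize $G$ by $\sqrt{1+G^2}-G$, and leave $H$ unpenalized. All these functions are nonnegative, and Assumption 1 holds with $L_F=2$.

On its domain, $\mathcal L$ is smooth in $(G,H)$, and $S$ depends on these variables only through $G+H$. Hence every regular subgradient $\xi$, and by continuity every limiting subgradient, satisfies

$$
\xi_H-\xi_G=1-\frac{G}{\sqrt{1+G^2}}>0.
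$$

Near any point, $\operatorname{dist}(0,\partial\mathcal L)$ is therefore at least some $c>0$. So $\mathcal L$ has no stationary point, and (6) holds with $\varphi(s)=s/c$.

Fix a starting point, and first run the algorithm with $\varrho_k^i=L_k^i+1$. Each factor update returns $1$, whatever its parameter is. The two core blocks therefore have $L_k^i=\gamma$ for all $k$, so their parameters are constant. For the factor blocks and $k\ge2$, inequality (13) gives

$$
L_k^i=\gamma(G_{k-1}+H_{k-1})^2\le\gamma\,\Psi(x_{k-1})\le\gamma\,\mathcal L(T_1).
$$

We may thus replace the factor parameters by the finite constant $1+\sup_{i,k}L_k^i$ without changing the sequence. All parameters are now constant and satisfy Assumption 2. Since there is no stationary point, Theorem 2 forces $\|T_k\|\to\infty$. ∎
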